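\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Nkd}{N_{k,d}}
\newcommand{\Ykd}{\mathbb{Y}_{k,d}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{Non-spiky Two-layer Neural Networks:\\ A Square-Root Law for the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and Ma showed that a smooth function on the sphere admits $L_\infty$-recovery from polynomially many samples if its spherical harmonic components have small $L_\infty/L_2$ ratios. We ask how many neurons a two-layer network needs to have this property. Independent neurons with random signs need width about $\Nkd$, the dimension of the degree-$k$ harmonics. We prove that at high degree the optimal width is about $\sqrt{\Nkd}$. When the ratio is averaged over degrees up to $k$, our upper and lower bounds match up to factors $e^{O(d)}$ and $\mathrm{polylog}(k)$, and up to constants in each fixed even dimension. At the cost of a factor $k^2$, the lower bound applies to a single degree, to arbitrary activations and unbounded weights, and to the approximation of every non-spiky target. In the opposite regime of fixed degree and growing dimension, width $\Nkd^{\omega/3+o(1)}$ suffices, where $\omega$ is the exponent of matrix multiplication.
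\end{abstract}

\section{Introduction}

A function is hard to learn in $L_\infty$ when it can hide a spike between the samples. \citet{dongma} identified a property that rules this out on the sphere $\Sp$: for each $k$, the degree-$k$ component $\Pi_kf$ should have $L_\infty/L_2$ ratio at most $\mathrm{poly}(d)\sqrt{\ln(k+1)}$. Together with decay of the components, it gives polynomial sample complexity, and Gaussian random fields have it with high probability.

A single neuron is at the other extreme. Each of its nonzero components has the largest possible ratio $\sqrt{\Nkd}$, where $\Nkd$ is the dimension of the degree-$k$ harmonics. For this reason \citet[Section 6]{dongma} asked for natural families of networks that are not spiky. A random network of infinite width is a Gaussian field, so the spikes disappear at some width. We ask where:
\begin{center}
\emph{How many neurons does it take to make a nonzero degree-$k$ component that is not spiky?}
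\end{center}

The natural guess is $\Nkd$. The components of $m$ independent neurons are nearly orthogonal, so each spike survives while the $L_2$-norm grows by a factor $\sqrt m$. This leaves a ratio of order at least $\sqrt{\Nkd/m}$. The argument says nothing about correlated neurons with large weights, whose spikes may cancel.

We show that cancellation halves the exponent and does no more. Table~\ref{tab:main} summarizes the results. In each of its last three rows, the least width is $\Nkd^{1/2+o(1)}$ whenever $d\to\infty$ and $k/d\to\infty$. For the averaged ratio we determine the trade-off at every width $m\ge 3k+1$: the smallest squared ratio is $1+\sqrt{\Nkd}/m$, up to factors $e^{O(d)}$ and $\ln^2k$.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\hline
Requirement & Necessary & Sufficient & Reference\\
\hline
Degree $k$, independent neurons and signs & $\Nkd$ & $\Nkd$ & Section~\ref{sec:polygons}\\
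Average over degrees up to $k$ & $\sqrt{\Nkd}$ & $\sqrt{\Nkd}$ & Theorems~\ref{thm:avg}, \ref{thm:main}\\
Every degree up to $k$ & $\sqrt{\Nkd}$ & $k\sqrt{\Nkd}$ & Theorems~\ref{thm:avg}, \ref{thm:polygon}\\
Degree $k$ only, arbitrary activations & $\sqrt{\Nkd}/k^2$ & $\sqrt{\Nkd}$ & Theorems~\ref{thm:single}, \ref{thm:main}\\
\hline
\end{tabular}
\caption{Width for an $L_\infty/L_2$ ratio $O(\sqrt{d\ln k})$, omitting factors $e^{O(d)}$ and $\ln k$. The third row concerns an activation that is $k$-complete (Section~\ref{sec:prelim}), such as the exponential.}\label{tab:main}
\end{table}

Our construction uses real neurons to simulate complex ones. A regular $2k$-gon of neurons with alternating signs produces $\re(x_1+\mathrm ix_2)^k$, whose ratio is only about $\Nkd^{1/4}$. Better still, $3k+1$ neurons on a degenerating curve produce the real part of \emph{any} degree-$k$ form in two complex variables. We then add random rotations of these blocks.

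The lower bounds are rank arguments, so they do not depend on the size of the weights. The main step concerns a random orthogonal splitting of $\R^d$ into two halves. Across any such splitting, the degree-$k$ component of a narrow network is an operator of low rank. We show that a non-spiky harmonic is far from low rank, by bounding its expected Schatten $4$-norm in terms of a Newtonian energy (Lemma~\ref{lem:split}).

Because of the factors $e^{O(d)}$, the lower bounds are informative only when $k$ is large compared with $d$. For fixed $k$ and growing $d$ we prove only an upper bound, $\Nkd^{\omega/3+o(1)}$ (Theorem~\ref{thm:fmm}). It shows that independent neurons are polynomially suboptimal in that regime too, for every $k\ge5$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the harmonic analysis. The constructions are in Section~\ref{sec:main} and the lower bounds in Section~\ref{sec:lower}.

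\paragraph{Additional notations.} Throughout, $d\ge4$, $k\ge3$, and
\[
\gamma=d/2-1,\qquad L=d\ln(k+1),\qquad I_k=\{l: 0\le l\le k,\ l\equiv k \bmod 2\}.
\]
Norms $\|\cdot\|_p$ and inner products of functions on $\Sp$ refer to the uniform probability measure. We write $|x|$ for the Euclidean norm and $(s)_j=s(s+1)\cdots(s+j-1)$. The letter $C$ denotes an absolute constant that may change between occurrences, and subscripts indicate any dependence on parameters.

\section{Related Works}\label{sec:related}

\paragraph{Non-spiky harmonics.} Gaussian harmonics have small $L_\infty/L_2$ ratio \citep{burq,kozhasov,dongma}. In fixed even dimension, \citet{ryll} obtained a bounded ratio from holomorphic polynomials, and we use their theorem. Uniformly bounded bases were constructed by \citet{bourgain} for holomorphic polynomials in two variables, and recently by \citet{he} for real harmonics. \citet{bourguin} study the Gaussian limit of random sums of zonal harmonics. To our knowledge, the least number of zonal harmonics in a non-spiky sum has not been studied.

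\paragraph{Width lower bounds.} The closest work is that of \citet{venturi}. They observe that narrow networks should have concentrated harmonic components. They prove that targets with spread components cannot be approximated by networks whose width \emph{and weights} are polynomially bounded. The lower bound of \citet{daniely} also restricts the weights, and \citet{ghorbani} treat independent random directions. Bounds without weight restrictions are known for particular targets under heavy-tailed inputs \citep{eldan,venturi}, and for the worst function in a smoothness class \citep{maiorov}. Theorem~\ref{thm:single} needs no bound on the weights and applies to each individual non-spiky target under the uniform measure. Theorem~\ref{thm:main} shows that its exponent $1/2$ is correct.

\paragraph{Rank methods.} Bounding the number of ridge functions by the rank of a moment matrix goes back to Sylvester's catalecticants \citep{iarrobino}. Ranks across a partition of the inputs were used for networks by \citet{cohen}. Writing a Schatten $4$-norm through a swap of two copies is standard in quantum information \citep[see, e.g.,][]{harrow}. Our limiting construction is a border rank decomposition in the sense of \citet{bini}. The triangle covering in Theorem~\ref{thm:fmm} is a known way to bound the rank of the complete graph tensor \citep[see][]{christandl}.

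\section{Preliminaries on Spherical Harmonics}\label{sec:prelim}

We refer to \citet{atkinson} for background. Let $\Ykd$ be the space of real harmonic polynomials that are homogeneous of degree $k$, and let $\Pi_k$ be the projection onto it. It is irreducible under the orthogonal group and has dimension
\[
\Nkd=\binom{k+d-2}{k}+\binom{k+d-3}{k-1}.
\]
In our range, $16\le \Nkd\le e^L$. Its reproducing kernel is $Z_k=\Nkd P_{k,d}$, where $P_{k,d}$ is the Legendre polynomial with $P_{k,d}(1)=1$. That is, $\dotp{g}{Z_k(w^\top\cdot)}=g(w)$ for $g\in\Ykd$ and $w\in\Sp$.

\paragraph{Components of a network.} A \emph{weight list of width $m$} is a family $(a_i,w_i)_{i\le m}$ in $\R\times\Sp$. With an activation $\sigma$ it defines the network $f(x)=\sum_ia_i\sigma(w_i^\top x)$. The Funk--Hecke formula gives
\begin{equation}\label{eq:fh}
\Pi_lf=\lambda_l(\sigma)\,h_l,\qquad h_l(x)=\sum_{i=1}^ma_iZ_l(w_i^\top x),\qquad \lambda_l(\sigma)=\E_{x\sim\Sp}[\sigma(x_1)P_{l,d}(x_1)].
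\end{equation}
So the ratio of a nonzero component does not depend on the activation. We call $\sigma$ \emph{$k$-complete} if $\lambda_l(\sigma)\ne0$ for all $l\in I_k$. By Rodrigues' formula, $e^t$ and $t^k$ are $k$-complete. So is ReLU for even $k$ \citep[Lemma C.1]{dongma}.

\paragraph{The square root of the dimension.} Our bounds are stated in terms of the increasing sequence
\[
A_j=\frac{(d/2)_j}{j!}=\binom{j+\gamma}{j}.
\]
For even $d$, this is the dimension of the degree-$j$ holomorphic forms on $\mathbb C^{d/2}$. The following estimates are proved in Appendix~\ref{app:helper}.

\begin{fact}\label{fact:dim}
For all $j\ge0$,
\[
\Big(1+\frac j\gamma\Big)^{\gamma}\le A_j\le e^\gamma\Big(1+\frac j\gamma\Big)^{\gamma},\qquad
\Big(1+\frac j{2\gamma}\Big)^{2\gamma}\le N_{j,d}\le 2e^{2\gamma}\Big(1+\frac j{2\gamma}\Big)^{2\gamma}.
\]
In particular, $C^{-d}\sqrt{\Nkd}\le A_k\le C^d\sqrt{\Nkd}$.
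\end{fact}

\section{Main Results}\label{sec:main}

We start from Condition 2 of \citet{dongma}, truncated at degree $k$.

\begin{cond}\label{cond:flat}
We have $\Pi_kf\neq0$, and $\|\Pi_lf\|_\infty\le c_2\sqrt{\ln(l+1)}\,\|\Pi_lf\|_2$ for all $l\le k$.
\end{cond}

Write $R(g)=\|g\|_\infty/\|g\|_2$. For a weight list with $h_k\ne0$, define the degree-$k$ ratio and the averaged ratio by
\[
R_k=R(h_k),\qquad R_{\le k}=\frac{\sum_{l\in I_k}\|h_l\|_\infty}{\sum_{l\in I_k}\|h_l\|_2}.
\]
Both are at least $1$. For a $k$-complete activation, Condition~\ref{cond:flat} bounds both by $c_2\sqrt{\ln(k+1)}$.

\begin{theorem}\label{thm:main}
For every $m\ge3k+1$ there is a weight list of width $m$ with $h_k\ne0$ and
\[
\max\{R_k,R_{\le k}\}^2\le C\Big(L+L^2\,\frac{A_k}{m}\Big).
\]
If $d$ is even, there is also a weight list of width $(3k+1)(2k+1)^{d/2-2}$ with $h_k\neq0$ and $\max\{R_k,R_{\le k}\}\le2^{d/2}$.
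\end{theorem}

Taking $m=\lceil A_kL\rceil$ gives the ratio $O(\sqrt{d\ln k})$ of a Gaussian harmonic with at most $C^d\sqrt{\Nkd}\ln k$ neurons. In fixed even dimension, the second statement gives a bounded ratio with $O_d(\sqrt{\Nkd})$ neurons. The proof is in Section~\ref{sec:pfmain}. It uses very large outer weights.

The next theorem covers fixed degree and growing dimension. Its proof is in Appendix~\ref{app:fmm}.

\begin{theorem}\label{thm:fmm}
Fix $k\ge3$ and $\eta>0$. For every $d\ge2k$ there is a weight list of width at most $C_{k,\eta}\,d^{(\omega+\eta)k/3}$ such that $h_l=0$ for $l<k$, $h_k\ne0$, and $R_k\le C_k\sqrt d$.
\end{theorem}

Here $\Nkd=\Theta_k(d^k)$. The bound $\omega<2.372$ \citep{alman} gives width $O_k(\Nkd^{0.791})$, and the recent bound $\omega\le9/4$ \citep{openai} gives $\Nkd^{3/4+o(1)}$. By \eqref{eq:iid} below, independent neurons with random signs need width $\Omega_k(d^{k-1})$ to reach the same ratio.

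\subsection{Instantiation on Random Networks}\label{sec:polygons}

Adding random rotations of a block reduces its ratio by the square root of the number of copies. The proof, in Appendix~\ref{app:helper}, is the usual Salem--Zygmund argument.

\begin{lemma}\label{lem:rot}
Let $0\ne g\in\Ykd$ and $G(x)=\sum_{i=1}^M\epsilon_ig(U_ix)$, where the uniform signs $\epsilon_i$ and the Haar orthogonal matrices $U_i$ are all independent. With probability at least $1-9/\Nkd$,
\[
\|G\|_2^2\ge \frac M2\|g\|_2^2\qquad\text{and}\qquad R(G)^2\le C\Big(L+L^2\,\frac{R(g)^2}{M}\Big).
\]
\end{lemma}

First let the block be one neuron, so that the $w_i$ are independent and uniform and the $a_i$ are random signs. Here $R(g)^2=\|g\|_2^2=\Nkd$, so width $\lceil L\Nkd\rceil$ suffices. Conversely, the reproducing property gives $\|h_k\|_2^2=\sum_ia_ih_k(w_i)\le m\|h_k\|_\infty$. On the event of the lemma, therefore,
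\begin{equation}\label{eq:iid}
R_k^2\ge\frac{\|h_k\|_2^2}{m^2}\ge\frac{\Nkd}{2m}.
\end{equation}

A simple correlated family does much better, still with weights $\pm1$. Define the \emph{alternating polygon} to be the weight list
\[
a_t=(-1)^t,\qquad w_t=\big(\cos(\pi t/k),\sin(\pi t/k),0,\dots,0\big),\qquad 0\le t<2k.
\]

\begin{theorem}\label{thm:polygon}
Take $\lceil A_kL\rceil$ alternating polygons, each with an independent Haar rotation and an independent sign. For any activation with $\lambda_k(\sigma)\ne0$, the resulting network satisfies Condition~\ref{cond:flat} with $c_2=C\sqrt d$, with probability at least $1-9/\Nkd$.
\end{theorem}

\begin{proof}
For fixed $x$, the function $s\mapsto Z_l(x_1\cos s+x_2\sin s)$ is a trigonometric polynomial of degree at most $l$. The alternating sum over $s=\pi t/k$ retains only the frequencies congruent to $k$ modulo $2k$. Hence one polygon has $h_l=0$ for $l<k$, and its $h_k$ is a nonzero multiple of $g=\re(x_1+\mathrm ix_2)^k$. We have $\|g\|_\infty=1$ and $\|g\|_2^2=\frac12\E(x_1^2+x_2^2)^k=1/(2A_k)$. Now apply Lemma~\ref{lem:rot}.
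\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

A polygon spends $2k$ neurons on one monomial. The case $n=2$ of the next lemma obtains an arbitrary combination of $k+1$ monomials for almost the same cost. Write $z_j=x_{2j-1}+\mathrm ix_{2j}$.

\begin{lemma}\label{lem:holo}
Let $2\le n\le d/2$, and let $p(z_1,\dots,z_n)$ be a homogeneous complex polynomial of degree $k$. Then $\re p\in\Ykd$ is a limit of networks of width $(3k+1)(2k+1)^{n-2}$ with activation $t^k$.
\end{lemma}

\begin{proof}
Holomorphic polynomials are harmonic, so $\re p\in\Ykd$. Put $v_2=1$. For $\rho>0$ and complex numbers $u,v_3,\dots,v_n$ of modulus one, consider the real linear form
\[
\ell(x)=2\re\Big(uz_1+\rho u^3\sum_{j=2}^nv_jz_j\Big).
\]
Then $\ell(x)^k$ is a Laurent polynomial in $u,v_3,\dots,v_n$. The exponent of $u$ lies in $\{-3k,-3k+2,\dots,3k\}$ and that of each $v_j$ lies in $[-k,k]$. By discrete Fourier inversion, every Laurent coefficient is a complex linear combination of the powers $\ell(x)^k$ taken on the grid
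\[
u\in\{e^{\pi\mathrm is/(3k+1)}:s=0,\dots,3k\},\qquad v_3^{2k+1}=\dots=v_n^{2k+1}=1.
\]

Fix a multi-index $\alpha$ with $|\alpha|=k$ and put $r=k-\alpha_1$. In the expansion of $\ell(x)^k$, a term with exactly $s$ factors of $\rho$ has $u$-exponent at most $(k-s)+3s=k+2s$. Equality holds only if the term contains no conjugate variable. So the coefficient of $u^{k+2r}v_3^{\alpha_3}\cdots v_n^{\alpha_n}$ is
\[
\rho^r\,\frac{k!}{\alpha!}\,z^\alpha+O(\rho^{r+1}).
\]
The grid is the same for all $\alpha$. Hence some complex combination of the powers on the grid equals $p+O(\rho)$. Take real parts, absorb the lengths of the linear forms into the outer weights, and let $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that networks with activation $t^k$ converge to a nonzero $G\in\Ykd$. Since $t^k$ is $k$-complete, \eqref{eq:fh} shows that $h_k\to G/\lambda_k(t^k)$ and that $h_l\to0$ for the other $l\in I_k$. Therefore
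\begin{equation}\label{eq:limit}
R_k\to R(G)\qquad\text{and}\qquad R_{\le k}\to R(G).
\end{equation}
It remains to find a limit $G$ with small ratio.

\citet{ryll} proved that for all $n$ and $k$ there is a homogeneous polynomial $p$ of degree $k$ on $\mathbb C^n$ with $\sup|p|=1$ and $\E|p|^2\ge\pi4^{-n}$ on the unit sphere of $\mathbb C^n$. Invariance under $z\mapsto e^{\mathrm i\theta}z$ gives $\E(\re p)^2=\frac12\E|p|^2$. For even $d$, take $n=d/2$ and $G=\re p$. Then $R(G)^2\le(2/\pi)2^d<2^d$, and Lemma~\ref{lem:holo} gives the second statement.

For the first statement, take $n=2$ and view $g=\re p$ as a function on $\Sp$. Then $\|g\|_\infty\le1$, and by homogeneity
\[
\|g\|_2^2\ge\frac{\pi}{32}\,\E(x_1^2+\dots+x_4^2)^k=\frac\pi{32}\cdot\frac{(2)_k}{(d/2)_k}=\frac\pi{32}\cdot\frac{k+1}{A_k}.
\]
Let $M=\lfloor m/(3k+1)\rfloor\ge m/(6k+6)$, so that $R(g)^2/M\le CA_k/m$. Since $\Nkd\ge16$, Lemma~\ref{lem:rot} yields a nonzero signed sum $G$ of $M$ rotations of $g$ with $R(G)^2\le C(L+L^2A_k/m)$. By Lemma~\ref{lem:holo}, $G$ is a limit of networks of width $(3k+1)M\le m$.
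\end{proof}

\section{Lower Bounds}\label{sec:lower}

We give two lower bounds. Neither restricts the directions or the size of the weights.

\paragraph{A matching bound for the averaged ratio.}

\begin{theorem}\label{thm:avg}
Every weight list of width $m$ with $h_k\ne0$ satisfies
\[
R_{\le k}^2\ge\frac{A_k}{17^d\,m}.
\]
Consequently, a network with a $k$-complete activation that satisfies Condition~\ref{cond:flat} has width at least $A_k/(17^dc_2^2\ln(k+1))$.
\end{theorem}

With Theorem~\ref{thm:main}, this gives the trade-off stated in the introduction. In fixed even dimension, the least width with $R_{\le k}\le2^{d/2}$ is $\Theta_d(\sqrt{\Nkd})$. By \eqref{eq:limit}, this is also the order of the least width at which networks with activation $t^k$ can approximate some degree-$k$ harmonic of ratio at most $2^{d/2}$ arbitrarily well.

The theorem also explains the truncation in Condition~\ref{cond:flat}. A finite network with exponential activation that satisfied the inequality in all degrees could have only finitely many nonzero components. The proof, in Appendix~\ref{app:avg}, compares the Frobenius and operator norms of a moment matrix of rank at most $m$.

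\paragraph{A bound for one degree and arbitrary activations.} The moment matrix involves the components below degree $k$, which may be huge and spiky even when $h_k$ is not. The next theorem assumes nothing about them. Each neuron may have its own activation, so biases are covered as well.

\begin{theorem}\label{thm:single}
Let $f(x)=\sum_{i=1}^m\sigma_i(w_i^\top x)$, where each summand is square integrable on $\Sp$. For every $g\in\Ykd$,
\[
\dotp{g}{f}^4\le\frac{8^dk^2m}{A_k}\,\|g\|_4^4\,\|\Pi_kf\|_2^4.
\]
In particular, if $\Pi_kf\ne0$ then $R(\Pi_kf)^2\ge A_k/(8^dk^2m)$.
\end{theorem}

It follows that the property which makes a target easy to recover in $L_\infty$ makes it hard to approximate with a narrow network.

\begin{corollary}
Let $f^\star$ satisfy Condition~\ref{cond:flat}. If $f$ is as in Theorem~\ref{thm:single} and $\|f-f^\star\|_2\le\frac12\|\Pi_kf^\star\|_2$, then
\[
m\ge\frac{A_k}{2\cdot8^d\,k^2c_2^2\ln(k+1)}.
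\]
\end{corollary}

\begin{proof}
The angle between $g=\Pi_kf^\star$ and $\Pi_kf$ has sine at most $1/2$, so the fourth power of its cosine exceeds $1/2$. Apply the theorem, using $\|g\|_4^4\le R(g)^2\|g\|_2^4$.
\end{proof}

To prove Theorem~\ref{thm:single} we pass from the sphere to $\R^d$, where we can separate variables. For $g\in\Ykd$, put
\[
\psi_g(x)=c_{k,d}\,g(x)\,e^{-|x|^2/2},\qquad x\in\R^d,
\]
where $c_{k,d}$ is chosen so that $g\mapsto\psi_g$ is an isometry into $L_2(\R^d)$. For a subspace $E\subset\R^d$, let $T_E(g):L_2(E^\perp)\to L_2(E)$ be the integral operator with kernel $\psi_g(y+z)$, $y\in E$, $z\in E^\perp$. Then $g\mapsto T_E(g)$ is an isometry into the Hilbert--Schmidt operators. We write $\|\cdot\|_{S_p}$ for the Schatten norms.

\begin{lemma}\label{lem:split}
Let $E$ be a uniformly random subspace of dimension $\lfloor d/2\rfloor$. For every $g\in\Ykd$,
\[
\E\,\|T_E(g)\|_{S_4}^4\le\frac{8^d}{A_k}\,\|g\|_4^4.
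\]
\end{lemma}

The proof is in Appendix~\ref{app:split}. Its idea is to consider two independent particles with wave function $\psi_g$. The left side is large only if their relative angular momentum is often small. In that case they are often close to each other, which forces $g^2$ to be concentrated.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By the Funk--Hecke formula, $h=\Pi_kf$ is a linear combination of $m$ functions $Z_k(w^\top x)$. The homogeneous extension of each is a combination of the polynomials $(w^\top x)^{k-2j}|x|^{2j}$. Substitute $w^\top x=w^\top y+w^\top z$ and $|x|^2=|y|^2+|z|^2$. The range of the corresponding operator then lies in the span of
\[
(w^\top y)^p\,|y|^{2q}\,e^{-|y|^2/2},\qquad p+2q\le k.
\]
There are $\lfloor(k+2)^2/4\rfloor\le k^2$ such functions. Hence $T_E(h)$ has rank at most $k^2m$ for every $E$. By H\"older's inequality for Schatten norms,
\[
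|\dotp gf|=|\dotp gh|\le\|T_E(g)\|_{S_4}\|T_E(h)\|_{S_{4/3}}\le\|T_E(g)\|_{S_4}\,(k^2m)^{1/4}\,\|h\|_2.
\]
Raise this to the fourth power, average over $E$, and apply Lemma~\ref{lem:split}. For the last claim, take $g=h$ and use $\|h\|_4^4\le\|h\|_\infty^2\|h\|_2^2$.
\end{proof}

\section{Conclusion}

At high degree, a two-layer network needs about $\sqrt{\Nkd}$ neurons to be non-spiky, whereas independent neurons need about $\Nkd$. Three questions remain open.
\begin{enumerate}
\item Can the factor $k^2$ be removed from the bound on $R(\Pi_kf)$ in Theorem~\ref{thm:single}?
\item For Condition~\ref{cond:flat} itself, our bounds differ by a factor $k$. The networks of Theorem~\ref{thm:main} do not close this gap, because their lower components, however small, may be spiky. What is the exact order?
\item What is the optimal exponent for fixed $k$ and $d\to\infty$?
\end{enumerate}

\begin{thebibliography}{99}\small
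\bibitem[Alman et al.(2025)]{alman} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. More asymmetry yields faster matrix multiplication. \emph{SODA}, 2025.
\bibitem[Atkinson and Han(2012)]{atkinson} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem[Bini(1980)]{bini} D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17, 1980.
\bibitem[Bourgain(1985)]{bourgain} J.~Bourgain. Applications of the spaces of homogeneous polynomials to some problems on the ball algebra. \emph{Proc. Amer. Math. Soc.}, 93, 1985.
\bibitem[Bourguin et al.(2024)]{bourguin} S.~Bourguin, C.~Durastanti, D.~Marinucci, and A.~P. Todino. Spherical Poisson waves. \emph{Electron. J. Probab.}, 29, 2024.
\bibitem[B\"urgisser et al.(1997)]{bcs} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
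\bibitem[Burq and Lebeau(2014)]{burq} N.~Burq and G.~Lebeau. Probabilistic Sobolev embeddings, applications to eigenfunctions estimates. In \emph{Geometric and Spectral Analysis}, AMS, 2014.
\bibitem[Christandl et al.(2019)]{christandl} M.~Christandl, P.~Vrana, and J.~Zuiddam. Asymptotic tensor rank of graph tensors: beyond matrix multiplication. \emph{Comput. Complexity}, 28, 2019.
\bibitem[Cohen et al.(2016)]{cohen} N.~Cohen, O.~Sharir, and A.~Shashua. On the expressive power of deep learning: a tensor analysis. \emph{COLT}, 2016.
\bibitem[Daniely(2017)]{daniely} A.~Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem[Dong and Ma(2023)]{dongma} K.~Dong and T.~Ma. Toward $L_\infty$-recovery of nonlinear functions: a polynomial sample complexity bound for Gaussian random fields. \emph{COLT}, 2023.
\bibitem[Eldan and Shamir(2016)]{eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
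\bibitem[Ghorbani et al.(2021)]{ghorbani} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Harrow and Montanaro(2013)]{harrow} A.~Harrow and A.~Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{J. ACM}, 60, 2013.
\bibitem[He et al.(2026)]{he} M.~He, P.~Wang, F.~Zhang, and Z.~Zhu. Uniformly bounded real spherical harmonic bases in dimensions three and higher. arXiv:2611.41316, 2026.
\bibitem[Iarrobino and Kanev(1999)]{iarrobino} A.~Iarrobino and V.~Kanev. \emph{Power Sums, Gorenstein Algebras, and Determinantal Loci}. Springer, 1999.
\bibitem[Kozhasov and Tonelli-Cueto(2022)]{kozhasov} K.~Kozhasov and J.~Tonelli-Cueto. Probabilistic bounds on best rank-one approximation ratio. arXiv:2201.02191, 2022.
\bibitem[Lata{\l}a(2006)]{latala} R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.}, 34, 2006.
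\bibitem[Maiorov(1999)]{maiorov} V.~Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 99, 1999.
\bibitem[Olver et al.(2010)]{nist} F.~Olver, D.~Lozier, R.~Boisvert, and C.~Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem[OpenAI(2026)]{openai} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem[Ryll and Wojtaszczyk(1983)]{ryll} J.~Ryll and P.~Wojtaszczyk. On homogeneous polynomials on a complex ball. \emph{Trans. Amer. Math. Soc.}, 276, 1983.
\bibitem[Venturi et al.(2022)]{venturi} L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna. Depth separation beyond radial functions. \emph{J. Mach. Learn. Res.}, 23, 2022.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

Let $V_j=\bigoplus_{l\in I_j}\mathbb Y_{l,d}$ be the space of homogeneous polynomials of degree $j$, restricted to $\Sp$. Its reproducing kernel $K_j=\sum_{l\in I_j}Z_l$ is the Gegenbauer polynomial $C_j^{(d/2)}$. This holds because $Z_l=\frac{l+\gamma}{\gamma}C_l^{(\gamma)}=C_l^{(d/2)}-C_{l-2}^{(d/2)}$ \citep[Eq.~18.9.7]{nist}.

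\paragraph{Step 1: a form of low rank.} Put $r=\lfloor k/2\rfloor$ and $s=k-r$. The bilinear form
\[
B(p,q)=\sum_{i=1}^ma_i\,p(w_i)\,q(w_i),\qquad p\in V_r,\ q\in V_s,
\]
has rank at most $m$. Since $pq\in V_k$, the reproducing property gives $B(p,q)=\dotp{pq}{\sum_{l\in I_k}h_l}$. So the operator norm of $B$ is at most $\sum_{l\in I_k}\|h_l\|_\infty$, and
\begin{equation}\label{eq:rank}
\|B\|_F^2\le m\Big(\sum_{l\in I_k}\|h_l\|_\infty\Big)^2.
\end{equation}

\paragraph{Step 2: its Frobenius norm.} Let $D_j=(d)_j/j!$. Dougall's linearization formula \citep[Eq.~18.18.22]{nist} states that $K_rK_s=\sum_{j=0}^r\beta_jK_{k-2j}$, where
\[
\beta_j=\frac{k+d/2-2j}{k+d/2-j}\cdot\frac{A_jA_{r-j}A_{s-j}}{A_{k-j}}\cdot\frac{D_{k-j}}{D_{k-2j}}>0.
\]
Hence $K_rK_s=\sum_{t=0}^rb_tZ_{k-2t}$ with $b_t=\beta_0+\dots+\beta_t$. Sum $B(p,q)^2$ over orthonormal bases and use $\sum_{i,i'}a_ia_{i'}Z_l(w_i^\top w_{i'})=\|h_l\|_2^2$. This gives
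\begin{equation}\label{eq:frob}
\|B\|_F^2=\sum_{i,i'}a_ia_{i'}\,(K_rK_s)(w_i^\top w_{i'})=\sum_{t=0}^rb_t\,\|h_{k-2t}\|_2^2.
\end{equation}

\paragraph{Step 3: the coefficients.} Let $j\le r/2$. The first factor of $\beta_j$ is at least $1/2$ and the last is at least $1$. We have $A_j\ge j+1$ because $d\ge4$, and $A_{k-j}\le A_k$. Both $r-j$ and $s-j$ are at least $k/6$, so Fact~\ref{fact:dim} gives $A_{r-j},A_{s-j}\ge(6e)^{-\gamma}A_k$. Thus $\beta_j\ge\frac12(j+1)(6e)^{2-d}A_k$. Summing over $j\le t/2$, we get
\[
b_t\ge\frac{(t+1)^2}{16}\,(6e)^{2-d}A_k\quad(0\le t\le r),\qquad\text{so}\qquad\sum_{t=0}^r\frac1{b_t}\le\frac{17^d}{A_k}.
\]
By Cauchy--Schwarz and \eqref{eq:frob}, $\big(\sum_{l\in I_k}\|h_l\|_2\big)^2\le17^d\|B\|_F^2/A_k$. Combining this with \eqref{eq:rank} proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

Assume $\|g\|_2=1$ and write $\psi=\psi_g$. In the orthogonal coordinates $u=(x+x')/\sqrt2$ and $v=(x-x')/\sqrt2$ on $\R^{2d}$, put $\Psi(u,v)=\psi(x)\psi(x')$.

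\paragraph{Step 1: expansion in the relative coordinate.} The oscillator $-\Delta+|v|^2$ on $\R^d$ has the standard orthonormal eigenbasis
\[
\phi_{l,n,j}(v)\ \propto\ Y_{l,j}(v)\,L_n^{(l+\gamma)}(|v|^2)\,e^{-|v|^2/2}.
\]
Here $(Y_{l,j})_j$ is an orthonormal basis of $\mathbb Y_{l,d}$ and $L_n^{(\alpha)}$ is a Laguerre polynomial. The eigenvalue is $2(l+2n)+d$, and we call $l+2n$ the level.

The function $\psi$ has level $k$. The oscillator on $\R^{2d}$ is invariant under orthogonal changes of coordinates, so $\Psi$ has level $2k$. Therefore
\begin{equation}\label{eq:expand}
\Psi(u,v)=\sum_{l+2n\le2k}\ \sum_j\Phi_{l,n,j}(u)\,\phi_{l,n,j}(v),
\end{equation}
where $\Phi_{l,n,j}$ has level $2k-l-2n$. In particular, $\Phi_{l,n,j}\perp\Phi_{l,n',j}$ for $n\ne n'$. Put $p_{l,n}=\sum_j\|\Phi_{l,n,j}\|_{L_2(\R^d)}^2$.

\paragraph{Step 2: the Schatten norm as an average of characters.} With $y,y'\in E$ and $z,z'\in E^\perp$,
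\[
\|T_E(g)\|_{S_4}^4=\int\psi(y+z)\,\psi(y'+z')\,\psi(y'+z)\,\psi(y+z')\,dy\,dy'\,dz\,dz'.
\]
Let $J_E$ be the orthogonal map equal to $-1$ on $E$ and to $1$ on $E^\perp$. For $x=y+z$ and $x'=y'+z'$, exchanging $y$ and $y'$ fixes $u$ and sends $v$ to $J_Ev$. So the integral equals $\int\Psi(u,v)\Psi(u,J_Ev)\,du\,dv$.

The average over $E$ of the action of $J_E$ on $\mathbb Y_{l,d}$ is a symmetric operator commuting with the orthogonal group. By Schur's lemma it is the scalar $\chi_l/N_{l,d}$, where $\chi_l$ is the trace of $J_E$ on $\mathbb Y_{l,d}$. Hence
\[
\E\,\|T_E(g)\|_{S_4}^4=\sum_{l,n}p_{l,n}\,\frac{\chi_l}{N_{l,d}}.
\]
The traces of $J_E$ on homogeneous polynomials have generating function $1/\det(I-tJ_E)$. Removing the multiples of $|v|^2$ gives
\[
\sum_{l\ge0}\chi_lt^l=\frac{1-t^2}{\det(I-tJ_E)}=
\begin{cases}(1-t^2)^{-(d-2)/2},&d\text{ even},\\ (1+t)(1-t^2)^{-(d-1)/2},&d\text{ odd}.\end{cases}
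\]
In both cases $0\le\chi_l\le A_{\lfloor l/2\rfloor}\le A_l$. By Fact~\ref{fact:dim}, $A_l/N_{l,d}\le(4e)^\gamma(1+l/\gamma)^{-\gamma}$. We conclude that
\begin{equation}\label{eq:char}
\E\,\|T_E(g)\|_{S_4}^4\le(4e\gamma)^\gamma\sum_{l,n}p_{l,n}\,(l+\gamma)^{-\gamma}.
\end{equation}

\paragraph{Step 3: from angular momentum to distance.} Let $\alpha=l+\gamma$. If $v$ has density $\phi_{l,n,j}^2$, then $t=|v|^2$ has density
\[
\frac{n!}{\Gamma(n+\alpha+1)}\,t^\alpha\,L_n^{(\alpha)}(t)^2\,e^{-t}.
\]
The identity $L_n^{(\alpha)}=\sum_{i=0}^nL_i^{(\alpha-1)}$ and the orthogonality of the $L_i^{(\alpha-1)}$ give
\[
\int_0^\infty t^{\alpha-1}L_n^{(\alpha)}(t)^2e^{-t}\,dt=\sum_{i=0}^n\frac{\Gamma(i+\alpha)}{i!}=\frac{\Gamma(n+\alpha+1)}{\alpha\,n!}.
\]
So $\E\,t^{-1}=1/\alpha$ for every $n$. Since $\gamma\ge1$, Jensen's inequality gives $\E\,t^{-\gamma}\ge(l+\gamma)^{-\gamma}$.

Now insert \eqref{eq:expand} into $\int|v|^{-2\gamma}\Psi^2$. Every term is integrable because $2\gamma<d$. Cross terms with different $(l,j)$ vanish on integrating over the direction of $v$. Cross terms with the same $(l,j)$ and different $n$ vanish on integrating over $u$. Thus
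\begin{equation}\label{eq:energy}
\sum_{l,n}p_{l,n}\,(l+\gamma)^{-\gamma}\le\int|v|^{-2\gamma}\,\Psi(u,v)^2\,du\,dv=2^\gamma\,\E|X-X'|^{2-d},
\end{equation}
where $X$ and $X'$ are independent with density $\psi^2$.

\paragraph{Step 4: the Newtonian energy.} The radius and the direction of $X$ are independent. The direction has density $g^2$, and $|X|^2$ has the Gamma distribution with shape $k+\gamma+1$. Let $\theta,\theta'$ be independent and uniform on $\Sp$. Newton's theorem states that $\E_{\theta'}|r\theta-r'\theta'|^{2-d}=\max\{r,r'\}^{2-d}$. Using $g(\theta)^2g(\theta')^2\le\frac12(g(\theta)^4+g(\theta')^4)$, we get
\[
\E_{\theta,\theta'}\big[g(\theta)^2g(\theta')^2\,|r\theta-r'\theta'|^{2-d}\big]\le\|g\|_4^4\,r^{2-d}.
\]
Averaging over the radii gives
\[
\E|X-X'|^{2-d}\le\|g\|_4^4\,\frac{\Gamma(k+1)}{\Gamma(k+\gamma+1)}=\frac{\|g\|_4^4}{\Gamma(\gamma+1)\,A_k}.
\]
Combine this with \eqref{eq:char}, \eqref{eq:energy} and $\Gamma(\gamma+1)\ge(\gamma/e)^\gamma$. The resulting constant is $(8e^2)^\gamma\le8^d$. \qed

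\subsection{Proof of Theorem~\ref{thm:fmm}}\label{app:fmm}

We take a tensor that has low rank but is highly entangled across every partition of its factors, and restrict it to random subspaces.

For an order-$k$ tensor $S$ and a partition $\mathcal P$ of $\{1,\dots,k\}$, let $\|S\|_{\mathcal P}$ be the supremum of $\dotp{S}{\bigotimes_{B\in\mathcal P}\xi_B}$. Here each $\xi_B$ is a tensor of unit Frobenius norm on the factors in $B$. \citet[Theorem 1]{latala} proved that for independent standard Gaussian vectors $g_1,\dots,g_k$ and $r\ge2$,
\begin{equation}\label{eq:latala}
\big(\E|\dotp{S}{g_1\otimes\dots\otimes g_k}|^r\big)^{1/r}\le C_k\sum_{\mathcal P}r^{|\mathcal P|/2}\,\|S\|_{\mathcal P}.
\end{equation}

\paragraph{Step 1: the complete graph tensor.} Put $D=\lfloor d/k\rfloor\ge2$, $n=\lceil D^{1/\binom{k-1}2}\rceil$ and $q=n^{k-2}$, so that $q^{(k-1)/2}\ge D$. Let
\[
S=\sum_\tau e_{\tau(1)}\otimes\dots\otimes e_{\tau(k)}\in\big(\R^{q^{k-1}}\big)^{\otimes k}.
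\]
The sum runs over all labelings $\tau$ of the edges of the complete graph on $k$ vertices by $\{1,\dots,q\}$, and $\tau(v)$ lists the labels at vertex $v$. Thus $\|S\|_F^2=q^{\binom k2}$.

Each edge lies in $k-2$ triangles. Write its label as $k-2$ digits in base $n$, one for each triangle. This exhibits $S$ as the Kronecker product of $\binom k3$ copies of the $n\times n$ matrix multiplication tensor. Each copy has real rank at most $C_\eta n^{\omega+\eta}$, since $\omega$ is the same over $\R$ and $\mathbb C$ \citep[Chapter 15]{bcs}. Rank is submultiplicative and $\binom k3/\binom{k-1}2=k/3$, so
\[
\operatorname{rank}S\le C_{k,\eta}\,d^{(\omega+\eta)k/3}.
\]

\paragraph{Step 2: partition norms.} Let $|\mathcal P|\ge2$. In $\dotp{S}{\bigotimes_B\xi_B}$, first sum over the labels of the $e_B$ edges inside each block $B$. By Cauchy--Schwarz, this turns $\xi_B$ into a tensor of norm at most $q^{e_B/2}$. Each remaining label occurs in exactly two of the new tensors. Contracting two tensors along all their common indices gives a tensor whose Frobenius norm is at most the product of theirs. Hence $\|S\|_{\mathcal P}\le q^{\sum_Be_B/2}$.

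At least $k-1$ edges leave each block, so at least $|\mathcal P|(k-1)/2$ edges are not internal. Therefore
\[
\|S\|_{\mathcal P}\le q^{-|\mathcal P|(k-1)/4}\,\|S\|_F\le D^{-|\mathcal P|/2}\,\|S\|_F.
\]
The partition with one block has $\|S\|_{\mathcal P}=\|S\|_F$. So the right side of \eqref{eq:latala} is at most $C_k\sqrt D\,\|S\|_F$ for $r=D$, and at most $C_k\|S\|_F$ for $r=4$.

\paragraph{Step 3: random restriction.} Let $G_1,\dots,G_k$ be independent standard Gaussian matrices of size $q^{k-1}\times D$. Let $x^1,\dots,x^k\in\R^D$ be disjoint blocks of coordinates of $x\in\R^d$, and put
\[
F(x)=\dotp{S}{G_1x^1\otimes\dots\otimes G_kx^k}.
\]
This polynomial is homogeneous of degree $k$ and has degree at most one in each coordinate, so $F\in\Ykd$.

Take a $1/(2k)$-net of the unit sphere of $\R^D$ with at most $(1+4k)^D$ points. By multilinearity, $\|F\|_\infty$ is at most twice the maximum of $|F|$ over $k$-tuples of net points. At each such tuple, $F$ has the law of the Gaussian chaos in \eqref{eq:latala}. Bounding the maximum by the $\ell_D$-norm over tuples gives
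\[
\E\|F\|_\infty\le2(1+4k)^k\,C_k\sqrt D\,\|S\|_F.
\]

Let $Q$ be the sum of the squares of the $D^k$ coefficients of $F$. Each coefficient has second moment $\|S\|_F^2$ and fourth moment at most $C_k\|S\|_F^4$. Hence $\E Q=D^k\|S\|_F^2$ and $\E Q^2\le C_k(\E Q)^2$. By the Paley--Zygmund inequality, $Q\ge\frac12\E Q$ with probability at least $1/C_k$. By Markov's inequality, some outcome in this event also has $\|F\|_\infty\le C_k'\sqrt d\,\|S\|_F$. Distinct multilinear monomials are orthogonal on the sphere, so for this outcome
\[
\|F\|_2^2=\frac{Q}{d(d+2)\cdots(d+2k-2)}\ge\frac{\|S\|_F^2}{C_k}.
\]
Thus $R(F)\le C_k\sqrt d$.

\paragraph{Step 4: the neurons.} The polynomial $F$ is a sum of $\operatorname{rank}S$ products of $k$ linear forms. Expand each product as
\[
\ell_1\cdots\ell_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,(\epsilon_1\ell_1+\dots+\epsilon_k\ell_k)^k.
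\]
This writes $F$ as a network of width at most $2^k\operatorname{rank}S$ with activation $t^k$. By \eqref{eq:fh}, $h_k$ is a nonzero multiple of $F$, and $h_l=0$ for the other $l\in I_k$. The neurons come in pairs $(a,w)$ and $((-1)^ka,-w)$, so $h_l=0$ also when $k-l$ is odd. \qed

\section{Helper Lemmas}\label{app:helper}

\begin{proof}[Proof of Fact~\ref{fact:dim}]
The case $j=0$ is immediate. For $j\ge1$ and real $s\ge1$, we have $\binom{j+s}{j}=\prod_{i=1}^j(1+s/i)$. Bernoulli's inequality gives $1+s/i\ge\big(\frac{s+i}{s+i-1}\big)^s$, so the product is at least $(1+j/s)^s$. Its logarithm is at most
\[
\int_0^j\ln(1+s/t)\,dt=j\ln(1+s/j)+s\ln(1+j/s)\le s+s\ln(1+j/s).
\]
Apply these bounds with $s=\gamma$ and $s=2\gamma$, and note that $\binom{j+2\gamma}{j}\le N_{j,d}\le2\binom{j+2\gamma}{j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Assume $\|g\|_2=1$. By Schur's lemma, $\E\dotp{g}{g\circ U_1}^2=1/\Nkd$. Hence
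\[
\|G\|_2^2=M+2\sum_{i<j}\epsilon_i\epsilon_j\dotp{g\circ U_i}{g\circ U_j}
\]
has mean $M$ and variance at most $2M^2/\Nkd$. By Chebyshev's inequality, it is at least $M/2$ except with probability at most $8/\Nkd$.

For fixed $x$, the value $G(x)$ is a sum of $M$ independent centered variables of variance $1$, each bounded by $R(g)$. Bernstein's concentration inequality gives
\[
\Pr\big(|G(x)|>C(\sqrt{Mt}+R(g)\,t)\big)\le2e^{-t}.
\]
On each great circle, $G$ is a trigonometric polynomial of degree at most $k$, so its derivative is at most $k\|G\|_\infty$. Thus $\|G\|_\infty$ is at most twice the maximum of $|G|$ on a geodesic $1/(2k)$-net, which can be chosen with at most $(Ck)^d$ points. Take $t$ to be a large constant multiple of $L$ and apply a union bound. Then $\|G\|_\infty\le C(\sqrt{ML}+R(g)L)$ except with probability at most $e^{-L}\le1/\Nkd$. The two estimates together prove the lemma.
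\end{proof}

\end{document}
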